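# AN ELEMENTARY ERROR ANALYSIS OF NOISY TENSOR COMPLETION WITH THE ORIENTATION INVARIANT TUBAL NUCLEAR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noisy tensor completion seeks a multi-way array of which only a random subset of perturbed entries is available. Wang, Zhou, Jin and Zhao bounded the error of the least squares estimator penalized by the Orientation Invariant Tubal Nuclear Norm (OITNN). Their proof uses Talagrand's concentration inequality, a peeling argument and two imported estimates for random tensors. This paper gives a short, self-contained proof that needs none of them. We subtract a multiple of the OITNN inside the supremum that measures the sampling error. The expected supremum then becomes so small that Markov's inequality suffices. The one spectral estimate required is proved by counting walks in an edge-colored graph. The resulting bound implies the original theorem, has explicit constants and no additive remainder, and holds under a weaker sampling condition.

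**Key words:** *tensor completion, tubal nuclear norm, estimation error, restricted strong convexity*

**Mathematics Subject Classification:** *15A69, 62H12, 60B20, 90C25*

## 1 Introduction

Multi-way data such as videos and hyperspectral images are often recorded with both gaps and noise. Recovering them requires a structural assumption, and low tubal rank [4] is a common choice. Its usual convex surrogate, the Tubal Nuclear Norm (TNN) [10], depends on the mode along which the Fourier transform is taken. The OITNN [17] addresses this by averaging TNNs over all orientations. The main theorem of Wang, Zhou, Jin and Zhao [19, Theorem 5.5] bounds the error of the corresponding penalized least squares estimator.

The hard step in such a theorem is Restricted Strong Convexity (RSC), which transfers a bound on the observed entries to all entries. The proof in [19] follows the matrix theory of Negahban and Wainwright [12] and Klopp [5, 6]; see also [3]. It confines the error to a constraint set and peels that set into shells. On each shell it applies symmetrization, contraction and Talagrand's inequality. Small errors form a separate case, and two spectral estimates are taken from [18].

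Several variants of this scheme are known. The closest to ours in statement are the RSC inequalities of Wainwright [16, Chapter 10] and Liu and Weng [9], which involve the product of the $l_\infty$-norm and the nuclear norm. They are proved by concentration and by peeling in both norms. For convex losses, localization can replace peeling [15], but a deviation bound for the local supremum is still needed. Davenport et al. [2] obtain a deviation bound on a fixed nuclear norm ball from high moments of the supremum and of a random matrix norm. The closest to ours in method is the offset Rademacher process of Liang, Rakhlin and Sridharan [8], in which a quadratic term is subtracted inside the supremum.

We subtract the regularizing norm instead. After contraction, the supremum is then *exactly zero* outside an event of very small probability, so its first moment is all we need. The contributions are as follows.

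1). We prove an RSC inequality for all tensors at once. The proof has no constraint set, localization, peeling, or concentration inequality for suprema.

2). One spectral estimate handles both the noise and the sampling. We prove it directly, without a matrix concentration theorem.

3). We deduce [19, Theorem 5.5] at full strength by chaining two inequalities. Beyond basic linear algebra, the only inequalities taken for granted are those of Hölder, Jensen and Markov.

Sec. 2 fixes the notation and Sec. 3 describes the model. Sec. 4 states three lemmas and the error bound, and Sec. 5 concludes. The proofs are in the appendix.

## 2 Notations and Preliminaries

**Notations.** Write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. Logarithms are natural. Tensors belong to $\mathbb R^{d_1\times\cdots\times d_K}$, $K\ge3$, unless another size is given. Set $d_{K+1}=d_1$ and, for $k\in[K]$,

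$$D=\prod_{j=1}^K d_j,\qquad d_{\setminus k}=\frac{D}{d_kd_{k+1}},\qquad m_k=d_k\wedge d_{\setminus k},\qquad \tilde d_k=\sqrt{d_{k+1}}\big(\sqrt{d_k}+\sqrt{d_{\setminus k}}\big).$$

Since $(\sqrt x+\sqrt y)^2\ge (x+y)\vee4\sqrt{xy}$, we have

$$\tilde d_k\ge2,\qquad \tilde d_k^{\,2}\ge d_{k+1}(d_k+d_{\setminus k}),\qquad \tilde d_k^{\,4}\ge16D. \tag{2.1}$$

When the shape is irrelevant, we list the entries of $\mathcal T$ as $\mathcal T_i$, $i\in[D]$. The inner product $\langle\cdot,\cdot\rangle$, the product $\odot$ and the norms $\|\cdot\|_{\rm F}$, $\|\cdot\|_\infty$ are entry-wise. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_*$ the nuclear norm.

### 2.1 Tubal Nuclear Norm

Let $\mathcal T\in\mathbb R^{n_1\times n_2\times n_3}$, with the third index read modulo $n_3$. Its Fourier slices are $\widetilde{\boldsymbol T}^{(l)}=\sum_{s=0}^{n_3-1} e^{-2\pi\mathrm i ls/n_3}\,\mathcal T(:,:,s)$ for $0\le l<n_3$.

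**Definition 2.1** ([4, 10]). The TNN, spectral norm, average rank and tubal rank of $\mathcal T$ are

$$\|\mathcal T\|_\star=\frac1{n_3}\sum_l\|\widetilde{\boldsymbol T}^{(l)}\|_*,\qquad \|\mathcal T\|=\max_l\|\widetilde{\boldsymbol T}^{(l)}\|,$$

$$\operatorname{rank}_{\rm avg}(\mathcal T)=\frac1{n_3}\sum_l\operatorname{rank}\widetilde{\boldsymbol T}^{(l)},\qquad r_{\rm tb}(\mathcal T)=\max_l\operatorname{rank}\widetilde{\boldsymbol T}^{(l)}.$$

Let $\operatorname{bc}(\mathcal T)$ be the $n_1n_3\times n_2n_3$ block circulant matrix with entry $\mathcal T(i,j,s-t)$ in row $(i,s)$ and column $(j,t)$. Unitary Fourier transforms in $s$ and $t$ make it block diagonal with blocks $\widetilde{\boldsymbol T}^{(l)}$. Also, it contains each entry of $\mathcal T$ exactly $n_3$ times. Hence

$$\begin{aligned}\|\operatorname{bc}(\mathcal T)\|&=\|\mathcal T\|,&\|\operatorname{bc}(\mathcal T)\|_*&=n_3\|\mathcal T\|_\star,\\ \operatorname{rank}\operatorname{bc}(\mathcal T)&=n_3\operatorname{rank}_{\rm avg}(\mathcal T),&\langle\operatorname{bc}(\mathcal X),\operatorname{bc}(\mathcal T)\rangle&=n_3\langle\mathcal X,\mathcal T\rangle.\end{aligned}\tag{2.2}$$

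The duality of the two matrix norms gives

$$|\langle\mathcal X,\mathcal T\rangle|\le\|\mathcal X\|\,\|\mathcal T\|_\star. \tag{2.3}$$

Taking for $\mathcal X$ a tensor whose only nonzero entry is $1$ shows that $\|\mathcal T\|_\infty\le\|\mathcal T\|_\star$.

### 2.2 Orientation Invariant TNN

The mode-$k$ 3D-unfolding $\mathcal T_{[k]}\in\mathbb R^{d_k\times d_{\setminus k}\times d_{k+1}}$ puts mode $k$ first, puts mode $k+1$ (cyclically) last, and merges the other modes. We use only that it rearranges the entries of $\mathcal T$.

**Definition 2.2** (OITNN [17]). For positive weights with $\sum_kw_k=1$, let

$$\|\mathcal T\|_{\star\rm o}=\sum_{k=1}^Kw_k\|\mathcal T_{[k]}\|_\star.$$

By the observation after (2.3),

$$\|\mathcal T\|_\infty\le\|\mathcal T\|_{\star\rm o}. \tag{2.4}$$

## 3 Noisy Tensor Completion via OITNN

### 3.1 The Observation Model

An unknown tensor $\mathcal L^*$ is observed through

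$$\mathcal Y=\mathcal B\odot(\mathcal L^*+\sigma\mathcal E), \tag{3.1}$$

where $\sigma>0$ and the random tensors $\mathcal B$ and $\mathcal E$ are independent.

**Assumption 3.1** (Uniform sampling). The entries of $\mathcal B$ are independent Bernoulli variables with mean $p\in(0,1]$.

**Assumption 3.2** (Sub-exponential noise). The entries of $\mathcal E$ are independent and centered, and $\mathbb E\exp(|\mathcal E_i|/\varrho)\le2$ for a constant $\varrho>0$ and all $i$.

**Remark 3.1.** The displays in [19, Assumption 3.2] print $\mathcal B$ for $\mathcal E$ and leave the size of the exponential moment unspecified. We use the standard normalization $2$. Any other bound $A\ge2$ reduces to it, by Jensen's inequality, on replacing $\varrho$ with $\varrho\log_2A$. The unit variance assumed in [19] is not needed.

### 3.2 The Estimator

Given $\mathbf a>0$ and $\lambda>0$, the estimator of [19] is any

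$$\hat{\mathcal L}\in\operatorname*{argmin}_{\|\mathcal L\|_\infty\le\mathbf a}\ \frac12\|\mathcal B\odot(\mathcal Y-\mathcal L)\|_{\rm F}^2+\lambda\|\mathcal L\|_{\star\rm o}. \tag{3.2}$$

It is analyzed there under the conditions

$$p\ge m_k^{-1}\quad\text{and}\quad pD/m_k\ge2\log^2(m_k)\log\tilde d_k,\qquad\forall k\in[K]. \tag{3.3}$$

We need only

$$pD/m_k\ge\tfrac12\log\tilde d_k,\qquad\forall k\in[K]. \tag{3.4}$$

Condition (3.3) implies (3.4). If $m_k\ge2$, this follows from $2\log^22>1/2$. If $m_k=1$, then (3.3) forces $p=1$, and $\log\tilde d_k\le\tilde d_k\le2\sqrt D\le2D$.

## 4 Statistical Performance of the Estimator

Throughout this section and the appendix, Assumptions 3.1 and 3.2 and condition (3.4) hold, and $\|\mathcal L^*\|_\infty\le\mathbf a$. Put $\Delta=\hat{\mathcal L}-\mathcal L^*$ and

$$\bar r_k=\operatorname{rank}_{\rm avg}(\mathcal L^*_{[k]})\ \le\ r_k^*=r_{\rm tb}(\mathcal L^*_{[k]}),\qquad R=\sum_kw_k\sqrt{\bar r_k},$$

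$$\gamma_k=\sqrt{pDm_k^{-1}\log\tilde d_k},\qquad \Gamma=\frac1{K^2}\sum_k\frac{\gamma_k}{w_k}.$$

The Cauchy–Schwarz inequality and (3.4) give

$$\Gamma\ \ge\ \Big(\sum_k\frac{w_k}{\gamma_k}\Big)^{-1}\ \ge\ \min_k\gamma_k\ \ge\ \frac{\log2}{\sqrt2}\ >\ \frac14. \tag{4.1}$$

The first lemma is deterministic. It is the usual consequence of optimality, based on the matrix splitting of Recht, Fazel and Parrilo [13]; compare [19, Lemma 5.1].

**Lemma 4.1** (Error on the observed entries). *If $\sigma\langle\mathcal B\odot\mathcal E,\Delta\rangle\le\frac\lambda2\|\Delta\|_{\star\rm o}$, then*

$$\|\mathcal B\odot\Delta\|_{\rm F}^2+\lambda\|\Delta\|_{\star\rm o}\le4\sqrt2\,\lambda R\,\|\Delta\|_{\rm F}. \tag{4.2}$$

The next lemma will verify this hypothesis. Up to constants, it also follows from the matrix Bernstein inequality [14]. Our direct proof combines the trace exponential of [1] with the classical counting of closed walks [20].

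**Lemma 4.2** (Random linear forms). *Let $\mathcal X$ have independent centered entries with $\mathbb E|\mathcal X_i|^q\le p\,q!$ for all integers $q\ge2$. With probability at least $1-\sum_k\tilde d_k^{-5}$,*

$$\langle\mathcal X,\mathcal T\rangle\le24\,\Gamma\,\|\mathcal T\|_{\star\rm o}\qquad\text{for all }\mathcal T. \tag{4.3}$$

A second application of Lemma 4.2 lets us pass from the observed entries to all entries.

**Lemma 4.3** (Restricted strong convexity). *With probability at least $1-\frac12\sum_k\tilde d_k^{-1}$,*

$$p\|\mathcal T\|_{\rm F}^2\le\|\mathcal B\odot\mathcal T\|_{\rm F}^2+49\,\Gamma\,\|\mathcal T\|_\infty\|\mathcal T\|_{\star\rm o}\qquad\text{for all }\mathcal T. \tag{4.4}$$

The three lemmas are proved in Appendix A.1. For $\mathcal T=\Delta$, the right side of (4.4) has the same form as the left side of (4.2). Chaining them gives the theorem, as shown in Appendix A.2.

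**Theorem 4.4.** *Let $\lambda\ge48\varrho\sigma\Gamma$. With probability at least $1-\sum_k\tilde d_k^{-1}$, every solution of (3.2) satisfies*

$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\le\frac{32\,(\lambda\vee98\,\mathbf a\Gamma)^2R^2}{p^2}. \tag{4.5}$$

*In particular, let $c_1'\ge48\varrho$ and*

$$\lambda=\frac{c_1'\sigma}{K^2}\sum_{k=1}^Kw_k^{-1}\sqrt{pD(d_k\wedge d_{\setminus k})^{-1}\log\tilde d_k}. \tag{4.6}$$

*Then, with the same probability and $C=32(c_1'\vee98)^2$,*

$$\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2\le\frac C{p^2}\cdot\frac{pD(\sigma\vee\mathbf a)^2}{K^4}\Big(\sum_{k=1}^Kw_k^{-1}\sqrt{(d_k\wedge d_{\setminus k})^{-1}\log\tilde d_k}\Big)^2\Big(\sum_{k=1}^Kw_k\sqrt{r_k^*}\Big)^2. \tag{4.7}$$

**Remark 4.1** (Relation to the original theorem). Theorem 5.5 of [19] assumes (3.3) and uses the parameter (4.6), with an unspecified constant $c_1'$ that depends on $\varrho$. Its bound is the right side of (4.7) plus $Cp^{-2}(\mathbf a^2+\log\tilde d)$, and its probability is $1-\tilde d^{-1}-\sum_k\tilde d_k^{-1}$. The dimension parameter $\tilde d$ is not defined there. Theorem 4.4 implies that statement for every $\tilde d\ge1$.

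For example, take $d_1=\dots=d_K=d\ge2$ and $w_k=1/K$. Then $m_k=d$ and $\log\tilde d_k\le K\log d$, so (4.5) with the parameter (4.6) gives

$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{d^K}\le\frac{C(\sigma\vee\mathbf a)^2}{pK}\Big(\sum_{k=1}^K\sqrt{\frac{\bar r_k}{d}}\Big)^2\log d.$$

This is the rate in [19, Eq. (5.11)], with average ranks in place of tubal ranks.

## 5 Conclusion and Discussion

The error bound for OITNN-based completion follows from one deterministic inequality and one spectral estimate used twice. The main simplification is in Lemma 4.3. Symmetrization and contraction remain, each in its simplest first-moment form. Subtracting the norm inside the supremum does the work previously done by the constraint set, the peeling and Talagrand's inequality.

The method has two limitations.

1) Markov's inequality gives a failure probability that is polynomially small in the dimensions. This is what the theorem asserts, but exponentially small probabilities for RSC on a constraint set would call for concentration.

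2) The factors $\log\tilde d_k$ remain, as in [19]. In the matrix case they can be removed under other assumptions with sharper spectral estimates [6, 9].

## A Proofs of the Results in Sec. 4

### A.1 Proofs for Lemma 4.1 to Lemma 4.3

*Proof of Lemma 4.1.* Let $\boldsymbol A,\boldsymbol H$ be matrices of the same size, and let $r=\operatorname{rank}\boldsymbol A$. Let $\boldsymbol P,\boldsymbol Q$ be the orthogonal projectors onto the orthogonal complements of the column and row spaces of $\boldsymbol A$. Put

$$\boldsymbol H''=\boldsymbol{PHQ},\qquad \boldsymbol H'=\boldsymbol H-\boldsymbol H''=(\boldsymbol I-\boldsymbol P)\boldsymbol H+\boldsymbol{PH}(\boldsymbol I-\boldsymbol Q).$$

Then $\operatorname{rank}\boldsymbol H'\le2r$ and $\|\boldsymbol H'\|_{\rm F}\le\|\boldsymbol H\|_{\rm F}$, so $\|\boldsymbol H'\|_*\le\sqrt{2r}\,\|\boldsymbol H\|_{\rm F}$. The matrices $\boldsymbol A$ and $\boldsymbol H''$ have orthogonal column spaces and orthogonal row spaces, so their nuclear norms add. Two triangle inequalities give

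$$\|\boldsymbol A+\boldsymbol H\|_*\ge\|\boldsymbol A\|_*+\|\boldsymbol H''\|_*-\|\boldsymbol H'\|_*\ge\|\boldsymbol A\|_*+\|\boldsymbol H\|_*-2\sqrt{2r}\,\|\boldsymbol H\|_{\rm F}.$$

Take $\boldsymbol A=\operatorname{bc}(\mathcal L^*_{[k]})$ and $\boldsymbol H=\operatorname{bc}(\Delta_{[k]})$. By (2.2), $r=d_{k+1}\bar r_k$ and $\|\boldsymbol H\|_{\rm F}=\sqrt{d_{k+1}}\,\|\Delta\|_{\rm F}$. Multiplying by $w_k/d_{k+1}$ and summing over $k$, we get

$$\|\hat{\mathcal L}\|_{\star\rm o}\ge\|\mathcal L^*\|_{\star\rm o}+\|\Delta\|_{\star\rm o}-2\sqrt2\,R\|\Delta\|_{\rm F}.$$

Since $\mathcal L^*$ is feasible in (3.2), comparing the objective at $\hat{\mathcal L}$ and at $\mathcal L^*$ yields

$$\begin{aligned}\tfrac12\|\mathcal B\odot\Delta\|_{\rm F}^2&\le\sigma\langle\mathcal B\odot\mathcal E,\Delta\rangle+\lambda\big(\|\mathcal L^*\|_{\star\rm o}-\|\hat{\mathcal L}\|_{\star\rm o}\big)\\&\le-\tfrac\lambda2\|\Delta\|_{\star\rm o}+2\sqrt2\,\lambda R\|\Delta\|_{\rm F}.\end{aligned}$$

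This is (4.2). $\square$

*Proof of Lemma 4.2.* Fix $k$ and let

$$\boldsymbol S=\begin{bmatrix}\boldsymbol 0&\operatorname{bc}(\mathcal X_{[k]})\\ \operatorname{bc}(\mathcal X_{[k]})^\top&\boldsymbol 0\end{bmatrix}.$$

The spectrum of $\boldsymbol S$ is symmetric about zero, and its largest eigenvalue is $\|\mathcal X_{[k]}\|$. View $\boldsymbol S$ as the weighted adjacency matrix of a complete bipartite graph, which has at most $\tilde d_k^{\,2}$ vertices by (2.1). The edge joining row $(i,s)$ to column $(j,t)$ has weight $\mathcal X_{[k]}(i,j,s-t)$. Give this edge the color

$$\big((i+j)\bmod(d_k\vee d_{\setminus k}),\ \ (s-t)\bmod d_{k+1}\big).$$

There are $M=D/m_k$ colors, with two properties.

(a) Edges at a common vertex have different colors. Hence a walk is determined by its starting vertex and its sequence of colors.

(b) Each entry of $\mathcal X$ occurs in only one color. Hence the families of weights of the different colors are independent.

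The trace of $\boldsymbol S^q$ is the sum, over closed walks of length $q$, of the products of their edge weights. Set $\mu_0=1$, $\mu_1=0$ and $\mu_q=p\,q!$ for $q\ge2$. By centering and Hölder's inequality, the mean of a product of $q$ entries of $\mathcal X$, distinct or not, is at most $\mu_q$ in absolute value. By (b), a walk that uses each color $c$ exactly $q_c$ times therefore contributes at most $\prod_c\mu_{q_c}$ in expectation. By (a),

$$\frac{\mathbb E\operatorname{tr}\boldsymbol S^q}{q!}\le\tilde d_k^{\,2}\sum_{q_1+\dots+q_M=q}\ \prod_{c=1}^M\frac{\mu_{q_c}}{q_c!}.$$

Multiply by $\theta^q$, where $0<\theta\le1/2$, and sum over $q\ge0$. Every $\operatorname{tr}\boldsymbol S^q$ is nonnegative, so the sum and the expectation may be exchanged:

$$\mathbb E\,e^{\theta\|\mathcal X_{[k]}\|}\le\mathbb E\operatorname{tr}e^{\theta\boldsymbol S}\le\tilde d_k^{\,2}\Big(1+p\sum_{q\ge2}\theta^q\Big)^M\le\tilde d_k^{\,2}\,e^{2pM\theta^2}.$$

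Choose $\theta=\frac13\sqrt{(\log\tilde d_k)/(pM)}$, which is less than $1/2$ by (3.4). Then $24\gamma_k\theta=8\log\tilde d_k$, and Markov's inequality gives

$$\mathbb P\big[\|\mathcal X_{[k]}\|>24\gamma_k\big]\le\tilde d_k^{\,2+2/9-8}\le\tilde d_k^{-5}.$$

Outside these $K$ events, (2.3) gives $\langle\mathcal X,\mathcal T\rangle\le24\gamma_k\|\mathcal T_{[k]}\|_\star$ for all $k$ and $\mathcal T$. Multiply by $w_k/\gamma_k$, sum over $k$, and use the first inequality in (4.1) to obtain (4.3). $\square$

*Proof of Lemma 4.3.* All maxima below are over tensors with entries in $[-1,1]$. Define

$$Z=\max_{\mathcal T}\Big\{\sum_i(p-\mathcal B_i)\mathcal T_i^2-48\Gamma\|\mathcal T\|_{\star\rm o}\Big\}.$$

Taking $\mathcal T=0$ shows that $Z\ge0$. Let $\mathcal B'$ be an independent copy of $\mathcal B$, and put $\mathcal X=\mathcal B'-\mathcal B$. The entries of $\mathcal X$ are independent, symmetric and $\{-1,0,1\}$-valued, with $\mathbb E|\mathcal X_i|^q\le2p\le p\,q!$ for $q\ge2$. We claim that

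$$\mathbb EZ\le\mathbb E\max_{\mathcal T}\Big\{\sum_i\mathcal X_i\mathcal T_i^2-48\Gamma\|\mathcal T\|_{\star\rm o}\Big\}\le\mathbb E\max_{\mathcal T}\Big\{2\langle\mathcal X,\mathcal T\rangle-48\Gamma\|\mathcal T\|_{\star\rm o}\Big\}. \tag{A.1}$$

The first step is Jensen's inequality, since $\mathbb E\mathcal B_i'=p$. The second is the contraction principle [7] in the form of Meir and Zhang [11], whose short argument we include.

Replace $\mathcal X_i\mathcal T_i^2$ by $2\mathcal X_i\mathcal T_i$ for one index $i$ at a time. Condition on $|\mathcal X_i|$ and on the other entries of $\mathcal X$, and let $h(\mathcal T)$ collect all other terms in the braces. If $\mathcal X_i=0$, nothing changes. Otherwise $\mathcal X_i$ is a uniform sign, and

$$\begin{aligned}\max_{\mathcal T}\{h(\mathcal T)+\mathcal T_i^2\}+\max_{\mathcal U}\{h(\mathcal U)-\mathcal U_i^2\}&\le\max_{\mathcal T,\mathcal U}\{h(\mathcal T)+h(\mathcal U)+2|\mathcal T_i-\mathcal U_i|\}\\&=\max_{\mathcal T}\{h(\mathcal T)+2\mathcal T_i\}+\max_{\mathcal U}\{h(\mathcal U)-2\mathcal U_i\}.\end{aligned}$$

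The inequality uses $|\mathcal T_i+\mathcal U_i|\le2$. The equality holds because $\mathcal T$ and $\mathcal U$ may be swapped. Thus no replacement decreases the expectation, which proves (A.1).

The last maximum in (A.1) never exceeds $2D$, and it is zero whenever (4.3) holds. By Lemma 4.2 and (2.1),

$$\mathbb EZ\le2D\sum_k\tilde d_k^{-5}\le\frac18\sum_k\tilde d_k^{-1}.$$

Markov's inequality now gives $Z\le1/4$ with probability at least $1-\frac12\sum_k\tilde d_k^{-1}$. On this event, every $\mathcal T$ with $\|\mathcal T\|_\infty=1$ satisfies

$$p\|\mathcal T\|_{\rm F}^2-\|\mathcal B\odot\mathcal T\|_{\rm F}^2\le48\Gamma\|\mathcal T\|_{\star\rm o}+\tfrac14\le49\Gamma\|\mathcal T\|_{\star\rm o},$$

by (2.4) and (4.1). Both sides of (4.4) are homogeneous of degree two, so it holds for all $\mathcal T$. $\square$

### A.2 Proof for Theorem 4.4

*Proof of Theorem 4.4.* The tensor $\mathcal X=\varrho^{-1}\mathcal B\odot\mathcal E$ has independent centered entries, and for $q\ge2$,

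$$\mathbb E|\mathcal X_i|^q\le p\,q!\,\big(\mathbb Ee^{|\mathcal E_i|/\varrho}-1\big)\le p\,q!.$$

By Lemmas 4.2 and 4.3, both (4.3) for this $\mathcal X$ and (4.4) hold outside an event of probability at most

$$\sum_k\big(\tilde d_k^{-5}+\tfrac12\tilde d_k^{-1}\big)\le\sum_k\tilde d_k^{-1}.$$

Suppose both hold, and let $\hat{\mathcal L}$ be any solution of (3.2). Since $\lambda\ge48\varrho\sigma\Gamma$, (4.3) gives the hypothesis of Lemma 4.1. Using (4.4) with $\|\Delta\|_\infty\le2\mathbf a$, and then (4.2), we obtain

$$\begin{aligned}p\|\Delta\|_{\rm F}^2&\le\|\mathcal B\odot\Delta\|_{\rm F}^2+98\,\mathbf a\Gamma\|\Delta\|_{\star\rm o}\\&\le\frac{\lambda\vee98\,\mathbf a\Gamma}{\lambda}\Big(\|\mathcal B\odot\Delta\|_{\rm F}^2+\lambda\|\Delta\|_{\star\rm o}\Big)\\&\le4\sqrt2\,(\lambda\vee98\,\mathbf a\Gamma)\,R\,\|\Delta\|_{\rm F}.\end{aligned}$$

This proves (4.5). The choice (4.6) is $\lambda=c_1'\sigma\Gamma$, for which $\lambda\vee98\,\mathbf a\Gamma\le(c_1'\vee98)(\sigma\vee\mathbf a)\Gamma$. Substituting the definition of $\Gamma$ and using $\bar r_k\le r_k^*$ gives (4.7). $\square$
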